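# Sharp disturbance margin and agreement time for distributed optimization with nonconvex control input constraints and switching balanced topologies

Claude

*Autonomous unpublished manuscript*

This paper determines how long nonconvex control input constraints can delay agreement in the distributed optimization algorithm of Shen, Su and Hou. There are $n$ first-order agents with sampling time $T$, and each input set contains the ball of radius $\gamma$ about the origin. The graphs are balanced and jointly strongly connected over $\alpha$ steps, with weights in a fixed range. We prove that gradient terms or other disturbances below a constant multiple of $\gamma/(\alpha n^2)$ are tolerated: from an initial diameter $D_0$, the constraints become permanently inactive within $O(\alpha n^2D_0/(\gamma T))$ steps. The constants depend on neither the dimension nor the shape of the input sets. For arbitrary objective functions, a fixed stepsize exponent $1/m\le1$ and stepsize variables initialized at $T$ or above, the agreement time is $O(\alpha n^2D_0/(\gamma T)+(\alpha n^2/\gamma)^{2m}/T)$. A ratchet construction shows that the disturbance margin and both terms of this bound are of optimal order. The construction applies to every common centrally symmetric input set of inradius $\gamma$, provided that $n$ and $D_0/(\gamma T)$ exceed absolute constants and the weights may vary over a sufficiently wide fixed range.

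**Keywords:** multiagent systems, nonconvex input constraints, switching topologies, convergence time, lower bounds

## 1. Introduction

The speed of consensus on switching balanced graphs is well understood when the inputs are unconstrained. In Ref. [1], it was shown that $n$ agents whose graphs are jointly connected over $\alpha$ steps reduce their disagreement by a constant factor in $O(\alpha n^2)$ steps, and that this order is optimal. Studies of the constrained case have mostly addressed whether convergence occurs. For example, global consensus under input saturation on fixed undirected graphs was treated in Ref. [2], and local input-to-state stability under saturation and intermittent communication in Ref. [3]. In Refs. [4,5], a direction-preserving operator was used for consensus and optimization with nonconvex velocity constraints. Shen, Su and Hou [6] applied this operator to control inputs, together with a switching mechanism and general nonuniform stepsizes.

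The operator rescales each row of the Laplacian separately and therefore destroys the balance of the graph. In Refs. [4,6], this is handled by bounding the scaling factors from below and multiplying stochastic matrices. The contraction guaranteed by this argument is exponentially small in $n$, and rescaled Laplacians can indeed be exponentially slow, even on undirected graphs [7]. It is thus natural to ask how much of the polynomial behavior of Ref. [1] survives the constraints.

In this paper, we answer this question up to constant factors. Under the graph assumptions of Ref. [6], and with gradient terms below a constant multiple of $\gamma/(\alpha n^2)$, the agents agree within $O(\alpha n^2D_0/(\gamma T))$ steps in every dimension. For a common symmetric input set, large $n$ and $D_0/(\gamma T)$, and a wide enough range of weights, we construct switching undirected graphs on which this time is needed. On the same graphs, with adjusted weights, constant gradient terms of order $\gamma/(\alpha n^2)$ hold the agents arbitrarily far apart forever. This small margin requires both the constraints and the switching (Remark 2).

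The upper bound uses the mean width of the convex hull as a Lyapunov function. This idea goes back to the study of steepest descent curves [8], and an equivalent quantity was used in Ref. [9] for robot gathering in three dimensions. In Ref. [9], every vertex of the hull moves at full speed, whereas here an extreme agent may be nearly motionless. We combine the mean width with a Nash-type mixing estimate, as used for time-varying Markov chains [10], and a Gaussian anti-concentration argument of the type in Ref. [11]. The main new step, Lemma 4, shows that directions in which a constrained move gains little are typically directions in which few agents are nearly extreme.

**Notation:** $\|x\|$ is the Euclidean norm; $t_+=\max\{t,0\}$; $\mathbf 1$ is the all-ones vector and $\mathbf e_j$ is the $j$th coordinate vector; $\mathbb P$ and $\mathbb E$ refer to a standard Gaussian vector $g\in\mathbb R^r$. The letters $c$ and $C$ denote positive constants that may change between occurrences and depend only on the weight bounds $\bar\mu T$ and $\rho$ defined below.

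## 2. Preliminaries

The communication graph at time $k$ has nodes $1,\dots,n$, with $n\ge2$, and Laplacian $L(k)$. Its weights satisfy $a_{ij}(k)\ge\bar\mu>0$ if agent $i$ receives information from agent $j\ne i$, and $a_{ij}(k)=0$ otherwise.

For a configuration $y=(y_1,\dots,y_n)$ of points in $\mathbb R^r$, define
$$h_y(g)=\max_i g^{\mathrm T}y_i,\qquad w(y)=\mathbb E\,h_y(g),$$
$$w_\beta(y)=\min\{w(y^\circ):\|y_i^\circ-y_i\|\le\beta\text{ for all }i\}.$$
The Gaussian mean width $w$ is nonnegative and monotone under inclusion of convex hulls. Also, $w_\beta(y)=0$ when $\beta$ is at least the diameter of $y$. Applying a stochastic matrix to $y$ increases neither $w$ nor $w_\beta$. For $w_\beta$, this follows by applying the same matrix to $y^\circ$.

## 3. Model and problem statement

As in Ref. [6], the agents have states $x_i(k)\in\mathbb R^r$ and dynamics
$$x_i(k+1)=x_i(k)+T\,\mathrm S_{U_i}(u_i(k)).\tag{1}$$
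Here $\mathrm S_U(u)=pu$, where $p$ is the largest number in $[0,1]$ such that the segment from $0$ to $pu$ lies in $U$.

**Assumption 1** Each $U_i$ is compact and contains the ball of radius $\gamma>0$ centered at the origin.

In particular, $\mathrm S_{U_i}(u)\neq u$ implies $\|\mathrm S_{U_i}(u)\|\ge\gamma$. Agent $i$ knows a differentiable convex function $f_i$ with a nonempty bounded set of minimizers, and the agents seek a common minimizer of $\sum_if_i$.

Let $D(k)=\max_{i,j}\|x_i(k)-x_j(k)\|$. The *agreement time* is the first time from which $D(k)\le\gamma T$ holds permanently. Our aim is to find its worst-case order, and the size of the gradient terms that are compatible with agreement.

## 4. Main results

### 4.1. Algorithm and model transformations

**(1) Algorithm**

The algorithm of Ref. [6] is
$$\begin{aligned}
u_i(k)&=e_i(k)-v_i(k),\qquad e_i(k)=\sum_j a_{ij}(k)(x_j(k)-x_i(k)),\\
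\hat v_i(k)&=z_i(k)^{-1/m}\nabla f_i(r_i(k)),\qquad r_i(k)=x_i(k)+Te_i(k),\\
z_i(k+1)&=z_i(k)+T\arctan(\mathrm e^{\|x_i(k)\|}),\qquad z_i(0)>0.
\end{aligned}\tag{2}$$
Its switching mechanism sets $v_i=\hat v_i$ if both
$$\mathrm S_{U_i}(e_i-\hat v_i)=e_i-\hat v_i\quad\text{and}\quad\|\nabla f_i(r_i)\|^2\le z_i^{1/m}\tag{3}$$
hold, and $v_i=0$ otherwise. We consider $m\ge1$, the range in which the stepsizes are not summable.

**(2) Model transformations**

Put $W(k)=I_n-TL(k)$. We call a sequence of configurations an *$(\ell,\delta)$-trajectory* if
$$x_i(k+1)=x_i(k)+p_i(k)d_i(k)+\xi_i(k),\qquad d_i(k)=\sum_jW_{ij}(k)(x_j(k)-x_i(k)),\tag{4}$$
where $\|\xi_i(k)\|\le\delta$, $0<p_i(k)\le1$, and
$$p_i(k)<1\ \Longrightarrow\ \|p_i(k)d_i(k)\|\ge\ell.\tag{5}$$

System (1) with algorithm (2) has this form with $\ell=\gamma T$ and $\xi_i=-Tv_i$. Indeed, if $v_i\ne0$, the input is not rescaled and we take $p_i=1$. If $v_i=0$, then Eq. (5) follows from Assumption 1. The matrix acting on the states in Eq. (4) is $\Theta(k)=I_n-T\operatorname{diag}(p_i(k))L(k)$.

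### 4.2. Main theorems

We use the graph assumptions of Ref. [6].

**Assumption 2** There is $\rho<1$ such that $T\sum_ja_{ij}(k)<\rho$ for all $i,k$.

**Assumption 3** The time axis can be partitioned into intervals of at most $\alpha$ steps, over each of which the union of the graphs is strongly connected.

**Assumption 4** For all $i,k$, $\sum_ja_{ij}(k)=\sum_ja_{ji}(k)$.

**Remark 1** Under these assumptions, $\Theta(k)$ is stochastic. The matrix $W(k)$ is doubly stochastic with a positive diagonal, and its positive entries are at least $\eta=\min\{\bar\mu T,1-\rho\}$. From Assumption 3 we use only that any $2\alpha$ consecutive graphs have a strongly connected union. The results therefore apply from any starting time.

Assumptions 2–4 are in force throughout this section, and we write
$$\tau=\alpha n^2,\qquad t_0=4\alpha\lceil256n^2/\eta\rceil\le C\tau,\qquad\ell_0=1/(1-\rho).$$

**Lemma 1** (Lemma 4 in the arXiv version of Ref. [1]) Let $W_1,\dots,W_B$ be doubly stochastic, with positive diagonals, with all positive entries at least $\eta$, and with a strongly connected union graph. If $y\in\mathbb R^n$ has ordered entries $y_{(1)}\ge\dots\ge y_{(n)}$, then
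$$\|y\|^2-\|W_B\cdots W_1y\|^2\ge\frac\eta2\sum_{i=1}^{n-1}(y_{(i)}-y_{(i+1)})^2.$$

**Lemma 2** If $\Pi$ is the product of $4\alpha l$ consecutive matrices $W(k)$, then $|\Pi_{ij}-1/n|\le8/\sqrt{\eta l}$ for all $i,j$.

**Proof** Let $y\ne0$ be the image of $\mathbf e_j-\mathbf 1/n$ under a doubly stochastic matrix, and put $V=\|y\|^2$. The entries of $y$ sum to zero, and their absolute values sum to at most $2$. Hence $M=\max_i|y_i|\ge V/2$.

After a change of sign, we may assume $y_{(1)}=M$. Fewer than $2/M$ entries exceed $M/2$, and some entry is negative. Thus the ordered entries drop by at least $M/2$ over at most $2/M$ gaps. By the Cauchy–Schwarz inequality, the squared gaps sum to at least $M^3/8\ge V^3/64$.

By Lemma 1, the next $2\alpha$ steps reduce $V$ by at least $\eta V^3/128$, and so increase $V^{-2}$ by at least $\eta/64$. Therefore $V\le8/\sqrt{\eta l}$ after $2\alpha l$ steps. The same holds for the transposed matrices in reverse order. Split $\Pi=\Pi_2\Pi_1$ into halves and apply the Cauchy–Schwarz inequality to
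$$\Pi_{ij}-1/n=[\Pi_2^{\mathrm T}(\mathbf e_i-\mathbf 1/n)]^{\mathrm T}\,\Pi_1(\mathbf e_j-\mathbf 1/n).\qquad\blacksquare$$

The next estimate is a variant of the bounds for Gaussian maxima in Ref. [11].

**Lemma 3** Let $B$ be a nonempty compact set of unit vectors. For all $t>0$,
$$\mathbb P\big(|\max_{b\in B}g^{\mathrm T}b|\le t\big)\le3t.$$

**Proof** We may assume $t<1/3$. Suppose first that $B$ is finite, and let $E_b$ be the event that $b$ attains the maximum. Write $g=Xb+g_\perp$, where $X$ is standard normal and independent of $g_\perp$. Since $b^{\mathrm T}(b-b')>0$ for $b'\neq b$, given $g_\perp$ the event $E_b$ has the form $\{X\ge x_0\}$. Considering $x_0>t$ and $x_0\le t$ separately gives
$$\mathbb P(E_b,\ |X|\le t)\le\frac{\mathbb P(|X|\le t)}{\mathbb P(X>t)}\,\mathbb P(E_b)\le3t\,\mathbb P(E_b).$$
Summing over $b$ proves the finite case. For general $B$, take increasing finite subsets with dense union, apply Fatou's lemma with any $t'>t$, and let $t'\downarrow t$. $\blacksquare$

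Consider a configuration $y$ of diameter at least $2$, with convex hull $K$. Let $K^-$ be the set of midpoints of segments of length $2$ contained in $K$. This set is nonempty and compact. The *depth* of $a\in K$ in direction $g$ is
$$\operatorname{dep}_g(a)=h_y(g)-g^{\mathrm T}a\ge0.$$

**Lemma 4** Let $y$ have diameter at least $2$, let $\beta\ge1$, and put $\Lambda=(w(y)-w_\beta(y))/\beta$. There exist $\varepsilon\in(0,1]$, $s\in[1,n/2]$ and an event $A$ with the following properties.

(1) For $g\in A$, all points of $K^-$, and all but at most $s$ of the points $y_j$, have depth at least $\varepsilon/4$.

(2) $\varepsilon\,\mathbb P(A)\ge c(1+\Lambda^2)s^2/n^2$.

**Proof** Let $\omega(g)$ be the least depth of a point of $K^-$. Almost surely, the only point of depth zero is a vertex of $K$, which is not in $K^-$. Thus $\omega>0$ almost surely.

*Step 1.* We show that, for every fixed $a\in K$ and $\varepsilon>0$,
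$$\mathbb P(\operatorname{dep}_g(a)\le\varepsilon,\ \omega(g)\le\varepsilon)\le6\varepsilon.\tag{6}$$
Let $B=\{a'-a:a'\in K,\ \|a'-a\|=1\}$. On the event in Eq. (6), $g^{\mathrm T}b\le\varepsilon$ for all $b\in B$.

On this event, $K$ also contains a segment of length $2$ whose midpoint has depth at most $\varepsilon$. Both endpoints have depth at most $2\varepsilon$, and one of them is at distance at least $1$ from $a$. Moving one unit from $a$ toward that endpoint gives a point of depth at most $2\varepsilon$. Hence $\max_{b\in B}g^{\mathrm T}b\in[-2\varepsilon,\varepsilon]$, and Lemma 3 gives Eq. (6).

*Step 2.* Let $E$ be an event of probability $q>0$, and suppose that
$$\mathbb P(E\cap\{\operatorname{dep}_g(y_j)\le1\})\le\theta\quad\text{for every }j.$$
Partition $E$ according to the value $\varepsilon\in\{1,1/2,1/4,\dots\}$ for which $\varepsilon/2<\min\{\omega,1\}\le\varepsilon$. Since $\sum_{l\ge0}2^{-l/6}<10$, some part $E'$ satisfies $\mathbb P(E')\ge q\varepsilon^{1/6}/10$. Fix this part and its $\varepsilon$.

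Let $n(g)\ge1$ count the indices $j$ with $\operatorname{dep}_g(y_j)<\varepsilon/4$. Then
$$\mathbb E[n(g)1_{E'}]\le n\min\{6\varepsilon,\theta\}\le4n\varepsilon^{3/4}\theta^{1/4}.$$
Here the bound $6\varepsilon$ follows from Eq. (6) if $\varepsilon<1$, and is trivial if $\varepsilon=1$. Set
$$s=80n\varepsilon^{7/12}\theta^{1/4}/q,\qquad A=E'\cap\{n(g)\le s\}.$$
Markov's inequality gives $\mathbb P(A)\ge q\varepsilon^{1/6}/20$. Consequently $s\ge1$, property (1) holds, and
$$\frac{\varepsilon\,\mathbb P(A)}{s^2}\ge\frac{q^3}{128000\,n^2\sqrt\theta}.\tag{7}$$

*Step 3.* It remains to choose $E$. Let $\Lambda_0>2$ be a large absolute constant.

Suppose that $\Lambda>\Lambda_0$. Let $y^\circ$ attain $w_\beta(y)$, and put $Z=(h_y(g)-h_{y^\circ}(g))/\beta$, so that $\mathbb EZ=\Lambda$. There is $\lambda\ge\Lambda/2$ with $\mathbb P(Z\ge\lambda)\ge\lambda^{-2}$, since otherwise $\mathbb EZ\le\Lambda/2+2/\Lambda<\Lambda$. Take $E=\{Z\ge\lambda\}$. On $E$, the inequality $\operatorname{dep}_g(y_j)\le1$ implies
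$$g^{\mathrm T}(y_j-y_j^\circ)\ge\lambda\beta-1\ge(\lambda-1)\beta.$$
The Gaussian tail bound therefore allows $\theta=\mathrm e^{-(\lambda-1)^2/2}$. For large $\Lambda_0$, we obtain
$$s\le80n\lambda^2\theta^{1/4}\le n/2,\qquad q^3/\sqrt\theta\ge1+4\lambda^2\ge1+\Lambda^2.$$
Thus Eq. (7) gives property (2).

Suppose that $\Lambda\le\Lambda_0$. Let $E$ be the event that at most $n/2$ of the points have depth less than half the width $h_y(g)+h_y(-g)$. The depths of a point in directions $g$ and $-g$ add up to this width. Hence $g$ or $-g$ lies in $E$, and $q\ge1/2$. Take $\theta=1$. On $E'$, the width is at least $\omega>\varepsilon/2$, so $n(g)\le n/2$. We may thus replace $s$ by $\min\{s,n/2\}$, and Eq. (7) again gives property (2). $\blacksquare$

Define $F(u)=u$ for $u\le0$ and $F(u)=\arctan u$ for $u>0$. This function is increasing and concave, with $F<\pi/2$ and $F'(u)=1/(1+u_+^2)$.

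**Lemma 5** There is $c_0>0$, depending only on $\eta$, with the following property. Let $y$ be an $(\ell_0,0)$-trajectory whose diameter is at least $2$ throughout $[k,k']$. If $\beta\ge1$ and $w_\beta(y(k))\le b$, then
$$F\Big(\frac{w(y(k'))-b}{\beta}\Big)\le F\Big(\frac{w(y(k))-b}{\beta}\Big)-\frac{c_0(k'-k-t_0)}{\beta\tau}.$$

**Proof** Since $w$ does not increase, we may assume $k'-k\ge t_0$. Apply Lemma 4 to $y(k)$, and keep the resulting $K$, $K^-$ and depth function fixed. All later states lie in $K$.

By Assumption 2, $y_i+\lambda d_i\in K$ for $0\le\lambda\le1/\rho$. Since $2-\rho\le1/\rho$, both points
$$y_i+p_id_i\pm(1-\rho)p_id_i$$
lie in $K$. By Eq. (5), *every move with $p_i<1$ therefore ends in $K^-$.*

Fix $g\in A$, and let $\psi_i(t)=(\varepsilon/4-\operatorname{dep}_g(y_i(k+t)))_+$. We claim that, entrywise,
$$\psi(t+1)\le W(k+t)\psi(t).\tag{8}$$
In a row with $p_i=1$, this follows from convexity. In a row with $p_i<1$, the left side is zero by Lemma 4(1). Thus the constrained system is dominated by the balanced linear system.

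The vector $\psi(0)$ has at most $s$ nonzero entries, each at most $\varepsilon/4$. Take $t=4\alpha\lceil1024s^2/\eta\rceil\le t_0$. Lemma 2 and Eq. (8) give
$$\psi_i(t)\le s\Big(\frac1n+\frac1{4s}\Big)\frac\varepsilon4\le\frac{3\varepsilon}{16}.$$
So $h_y(g)$ has decreased by at least $\varepsilon/16$ for $g\in A$, and has not increased for any $g$. By Lemma 4(2),
$$w(y(k))-w(y(k+t))\ge\varepsilon\,\mathbb P(A)/16\ge c_0(1+\Lambda^2)t/\tau.$$

Since $\Lambda\ge((w(y(k))-b)/\beta)_+$, concavity shows that $F((w-b)/\beta)$ decreases by at least $c_0t/(\beta\tau)$. The inequality $w_\beta\le b$ persists, so the argument can be repeated until fewer than $t_0$ steps remain. $\blacksquare$

**Theorem 1** Let Assumptions 2–4 hold, and consider an $(\ell,\delta)$-trajectory in any dimension with $\delta\le c\ell/\tau$. There is $k_0\le C\tau D(0)/\ell$ such that, for all $k\ge k_0$, every $p_i(k)$ equals $1$ and
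$$D(k)\le\min\Big\{\frac\ell2,\ \frac\ell4\,2^{-\lfloor(k-k_0)/t_0\rfloor}+6t_0\delta\Big\}.$$

**Proof** Rescale the states so that $\ell=16\ell_0$. Choose an integer $t_1\le C\tau$ with $c_0(t_1-t_0)/\tau\ge\pi/2$. Choose the constant in the hypothesis so that $t_1\delta\le1/8$.

We first find a time at which $D\le\ell/4$. Assume $D(0)>\ell/4$, and put $\bar D=\lceil2D(0)\rceil$. Consider the first $\bar D$ windows of length $2t_1$. The diameter grows by at most $2\delta$ per step, so throughout these windows
$$D\le D(0)+\bar D/2\le\bar D.$$
Suppose that $D>\ell/4$ throughout them as well.

On a window $[k,k+2t_1]$, let $y$ start from $x(k)$ and evolve under the same matrices $\Theta$ as $x$, without disturbances. Then $\|y_i-x_i\|\le2t_1\delta\le1$, and the vectors $d_i$ of the two trajectories differ by at most $2$. Since $\ell-2\ge\ell_0$, the sequence $y$ is an $(\ell_0,0)$-trajectory. Its diameter lies between $\ell/4-2\ge2$ and $\bar D$.

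Apply Lemma 5 to the first half of the window, with $\beta=1$ and $b=w_1(x(k))$. Since $F<\pi/2$, this gives
$$w(y(k+t_1))\le w_1(x(k)).$$
Apply it to the second half, with $\beta=\bar D$ and $b=0$. Since $w_1(x(k+2t_1))\le w(y(k+2t_1))$, we obtain
$$\arctan\frac{w_1(x(k+2t_1))}{\bar D}\le\arctan\frac{w_1(x(k))}{\bar D}-\frac{\pi}{2\bar D}.$$
These arctangents lie in $[0,\pi/2)$, so this cannot happen in $\bar D$ successive windows. Hence $D(k_0)\le\ell/4$ for some $k_0\le2t_1\bar D\le C\tau D(0)/\ell$.

Whenever $D(k)\le\ell/4$, we have $D\le\ell/4+2t_0\delta\le\ell/2$ during the next $t_0$ steps. By Eq. (5), all $p_i$ equal $1$ during these steps. By Lemma 2, the corresponding product of the matrices $W$ has all entries at least $1/(2n)$, so it halves diameters. Therefore
$$D(k+t_0)\le D(k)/2+2t_0\delta\le\ell/4.\tag{9}$$
Iterating Eq. (9) completes the proof. $\blacksquare$

**Theorem 2** Let Assumptions 1–4 hold, with $m\ge1$ and $z_i(0)\ge T$. For all objective functions and in every dimension, the agreement time of system (1) with algorithm (2) is at most
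$$C\,\frac{\alpha n^2D(0)}{\gamma T}+\frac1T\Big(\frac{C\alpha n^2}{\gamma}\Big)^{2m}.$$
From the time given by this bound onward, the constraints have no effect on the updates.

**Proof** We have $z_i(k)\ge\pi(k+1)T/4$. If the second condition in Eq. (3) holds, then
$$\|\hat v_i(k)\|\le z_i(k)^{-1/(2m)}\le(\pi(k+1)T/4)^{-1/(2m)}.$$
The same bound therefore always holds for $v_i(k)$.

Let $\delta_0=c\gamma/\tau$, with $c\le1/2$ as in Theorem 1, and let $k_1=\lfloor4\delta_0^{-2m}/(\pi T)\rfloor$. Then $\|v_i(k)\|\le\delta_0$ for $k\ge k_1$, and
$$D(k_1)\le D(0)+2T\int_0^{k_1}(\pi tT/4)^{-1/(2m)}\,\mathrm dt\le D(0)+6\delta_0^{1-2m}.$$
Theorem 1, started at $k_1$, gives $D(k)\le\gamma T/2$ for all $k\ge k_1+C\tau D(k_1)/(\gamma T)$. This is the stated bound.

From then on, $\|e_i\|\le\gamma/2$. Hence $e_i$ is not rescaled, and the first condition in Eq. (3) holds whenever the second does. $\blacksquare$

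**Remark 2** The restriction $\delta\le c\ell/\tau$ has no counterpart if either the constraints or the switching is removed. Without constraints, the first inequality in Eq. (9) always holds, so $\limsup D(k)\le6t_0\delta$ for every $\delta$.

With constraints but a fixed connected undirected graph, let $V=\frac12\sum_{i<j}W_{ij}\|x_i-x_j\|^2$. Its gradient with respect to $x_i$ is $-d_i$, the moves are bounded, and $p_i\|d_i\|^2\ge\ell\|d_i\|-\ell^2/4$. Thus
$$V(k+1)-V(k)\le-(\ell-\delta)\sum_i\|d_i(k)\|+\text{const}.$$
Since $\sum_i\|d_i\|\to\infty$ as $V\to\infty$, every $\delta<\ell$ gives an ultimate bound on $D(k)$ that is independent of the initial state. Under switching, the next section shows that no such bound exists once $\delta$ exceeds a constant multiple of $\ell/\tau$.

## 5. Worst-case example

We now show that Theorems 1 and 2 are of optimal order under the following conditions. The numerical constants are not optimized.

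**Assumption 5** All agents have the same compact input set $U=-U$, and $\gamma>0$ is the radius of the largest ball about the origin contained in $U$. Moreover, $\bar\mu T\le1/150$, $\rho\ge1/2$, $n\ge128$ and $D_0\ge3072\gamma T$.

The nonconvex set in the simulation of Ref. [6] is one such $U$.

Choose a unit vector $\hat u$ along which $\mathrm S_U$ clips inputs at a length $\gamma'\in[\gamma,2\gamma]$. All agents will lie on the line spanned by $\hat u$, and we use $\gamma'T$ as the unit of length. An agent with $v_i=0$ then moves by
$$\operatorname{sat}(d_i)=\max\{-1,\min\{1,d_i\}\}.$$

The mechanism is a ratchet. If one agent is linked to three distant agents, it moves one unit toward them, while they move three units toward it in total. A hierarchy of these unbalanced exchanges reduces an inward pull of order $1$ to one of order $1/n$, which is then shared by order $n$ agents.

**(1) Prescribed positions**

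Let $R=D_0/(\gamma'T)\ge1536$, and define $J\ge2$ by $2^{J+5}\le n<2^{J+6}$. There are two cases.

- In the *long case*, $R/12\ge2^{J+5}$. Put $j_0=2$ and $\Delta=R/12$.
- In the *short case*, $R/12<2^{J+5}$. Choose $j_0\in\{3,\dots,J\}$ such that $\Delta=2^{J-j_0+7}$ lies in $(R/24,R/12]$.

For an integer $N$ chosen below, put $\sigma=2^{1-J}/N$, and let $\nu\in\{0,\sigma\}$. We prescribe positions in rounds $t=0,1,\dots$, as long as $\nu t\le\Delta/2$. A center agent stays at $0$, together with a second one if $n$ is even. The other agents form two mirror-image halves. The left half has three parts.

*Backbone.* This is a path that moves rigidly by $\nu$ per round. Its right end, the *head*, is at $-\Delta+\nu t$. From left to right, it consists of a tail followed by cells $j=J,J-1,\dots,j_0$. The tail has $N$ edges, the $i$th of length $16i\sigma$. Cell $j$ has $2^{j+1}$ edges of length $2^{6-j}$, so its total length is $128$.

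*Helpers.* Cell $j$ has one outer helper and three inner helpers. They start at distances $40$ and $81$, respectively, to the right of the left end of the cell. When $2^j$ divides $t$, the outer helper moves by $+1$ and the inner helpers by $-1$. In other rounds they move by $-q_j^-$ and $+q_j^+$, respectively, where
$$q_j^\pm=\frac{1\pm2^j\nu}{2^j-1}.$$
Each helper advances by $2^j\nu$ per period. Relative to the cell, the outer helper stays in $[40,41]$ and the inner helpers stay in $[79,81]$.

*Connectors.* In the short case, $2^J-1$ agents divide the segment from the head to $0$ into equal parts. In the long case, two agents lie at distances $16$ and $17-\nu$ to the right of the head. The nearer one moves by $+1$ and the farther one by $-(1-2\nu)$, so they exchange roles in each round.

Choose $N$ so that there are exactly $n$ agents. Each half contains at most $6\cdot2^J$ agents besides the first $N$ backbone agents. It follows that
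$$2^{J+2}\le N<2^{J+5},\qquad2^J\sigma\le1/8,\qquad\sigma<2^{11}/n^2.\tag{10}$$
A backbone has at most $2N$ agents. Its length is at most $512+128(J-j_0+1)\le5\Delta$. The initial diameter is therefore at most $12\Delta\le R$.

**(2) Switching graphs**

**Lemma 6** Consider a round with $\nu t\le\Delta/2$, and assign any numbers $b_i\in[\sigma,2\sigma]$ to the left backbone agents. There is a connected, undirected, mirror-symmetric graph of maximum degree at most $5$ with the following properties.

(1) All edges have $W_{ij}\ge1/150$, and $\sum_{j\neq i}W_{ij}<1/2$ for all $i$.

(2) Each left backbone agent has $d_i=b_i$.

(3) For each agent outside the two backbones, $\operatorname{sat}(d_i)$ is its prescribed move.

**Proof** Call $W_{ij}|x_i-x_j|$ the *pull* of an edge. The weight of an edge of positive length is determined by its pull. By Eq. (10),
$$2^jq_j^-\in[\tfrac78,\tfrac43],\qquad2^jq_j^+\in[1,\tfrac32],\qquad2^j(3q_j^+-q_j^-)\in[2,4].\tag{11}$$

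*Helper edges.* Link the outer helper of cell $j$ to a backbone agent on its left, with pull $q_j^-$. Link each inner helper to a backbone agent on its right, with pull $q_j^+$. Choose these edges with lengths in $[2^{6-j},2^{7-j})$. Their backbone endpoints lie strictly inside the cell, and their weights lie in $[7/1024,3/128]$.

When $2^j$ divides $t$, also link the outer helper to the three inner helpers, with weight $1/16$. Each of these edges has pull greater than $2$, so all four helpers saturate in the prescribed directions. In other rounds their inputs are $-q_j^-$ and $q_j^+$, which do not saturate.

*Backbone edges.* Give a backbone edge $e$ the pull
$$\phi_e=\sum b_i+3\sum q_l^+-\sum q_l^-,\tag{12}$$
where the sums run over the backbone agents, inner-helper attachment points and outer-helper attachment points to the left of $e$. Subtracting consecutive pulls shows that $d_i=b_i$ for every backbone agent except the head. The head also has $d_i=b_i$ if its connector edges supply the total rightward pull
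$$\Phi=\sum_ib_i+\sum_{l=j_0}^J(3q_l^+-q_l^-).$$

The $i$th tail edge has pull in $[i\sigma,2i\sigma]$, and hence weight in $[1/16,1/8]$. For an edge in cell $j$, the first sum in Eq. (12) lies in $[N\sigma,4N\sigma]=[2\cdot2^{-J},8\cdot2^{-J}]$. By Eq. (11),
$$\phi_e\ge2\cdot2^{-J}+\sum_{l=j+1}^J2\cdot2^{-l}-\tfrac43\,2^{-j}=\tfrac23\,2^{-j},$$
$$\phi_e\le8\cdot2^{-J}+\sum_{l=j}^J4\cdot2^{-l}\le12\cdot2^{-j}.$$
The weights in the cells thus lie in $[1/96,3/16]$. At a backbone agent other than the head, the weights sum to at most $3/8+9/128<1/2$.

The same estimates give $4\le2^{j_0}\Phi\le12$. If $j_0=2$, then $3q_2^+-q_2^-\ge2/3$ improves this to $7/6\le\Phi\le3$.

*Connector edges in the short case.* Join the head to the center by the path through the connectors. Give its first edge pull $\Phi$. Across the $i$th connector, increase the pull by its prescribed move $\nu(1-i2^{-J})$. All pulls lie in $[4\cdot2^{-j_0},13\cdot2^{-j_0}]$, and all lengths lie in $[64\cdot2^{-j_0},128\cdot2^{-j_0}]$. The weights are therefore in $[1/32,13/64]$.

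*Connector edges in the long case.* Link the farther connector to the head with pull $1-2\nu$, and the nearer one with pull $\Phi-1+2\nu\ge1/6$. Both weights are at least $1/96$, and their sum is at most $3/16$. Also link the nearer connector to the center, with weight $1/8$. Its distance from the center is at least $\Delta/2-16\ge48$. Its net pull is thus greater than $1$, and it moves by $+1$.

In both cases, the pulls at the center cancel by symmetry. A second center agent, if present, is linked only to the first, with weight $1/16$. The weights at the center sum to at most $13/32+1/16<1/2$. The bounds above also give sums below $1/2$ at the heads, helpers and connectors. The graph is connected, and the largest degree, $5$, occurs where three inner helpers attach to the backbone. $\blacksquare$

**Theorem 3** Let Assumption 5 hold, and let $\alpha\ge1$, $r\ge1$ and $m\ge1$. For each case below, there exist initial states with $D(0)\le D_0$, initial values $z_i(0)$, and undirected graphs of maximum degree at most $5$ satisfying Assumptions 2–4. There also exist convex functions $f_i$ with Lipschitz gradients and nonempty bounded sets of minimizers, whose sum is strongly convex and minimized at $0$. With these data, algorithm (2) keeps two agents on opposite sides of $0$, each at distance at least $D_0/48$ from it:

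(1) for all $k\le c\,\alpha n^2D_0/(\gamma T)$, with all $v_i(k)=0$ during this time;

(2) for all $k\le T^{-1}(c\,\alpha n^2/\gamma)^{2m}$;

(3) for all $k\ge0$, when the variables $z_i$ are held constant, with $\|v_i(k)\|\le2^{13}\gamma/(\alpha n^2)$.

Here $c$ is absolute. In cases (1) and (2), one may take $z_i(0)\ge T$.

**Proof** Implement each round as a block of $\alpha$ steps. Use the graph of Lemma 6 in the first step and the empty graph in the others. The two agents in the statement will be the heads.

Give the center agent the function $\frac12\|x\|^2$. Unless otherwise specified, give every other agent $\frac12(\|x\|-D_0)_+^2$, in the original units. The gradient terms of all these agents vanish along the prescribed motion.

(1) Take $\nu=\sigma$, $b_i=\sigma$ and any $z_i(0)\ge T$. By Lemma 6, the agents follow their prescribed positions for $\lfloor\Delta/(2\sigma)\rfloor$ rounds. During this time, the heads remain at distance at least $\Delta/2\ge R/48$ from $0$. By Eq. (10), these rounds take at least $c\,\alpha n^2D_0/(\gamma T)$ steps. Afterwards, use a fixed path with $W_{ij}=1/8$ on its edges.

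(2) Take $\nu=0$ and
$$z_i(0)=z_0=\Big(\frac{\alpha}{2\sigma\gamma'}\Big)^{2m}.$$
We prove the claim for $k\le z_0/(2T)$, which suffices by Eq. (10). If $z_0<T$, only $k=0$ is involved and case (1) applies. Assume therefore that $z_0\ge T$.

Let $H(s)=s^2/2$ for $0\le s\le1$ and $H(s)=s-1/2$ for $s\ge1$. Give the left backbone agents the function
$$f_i(x)=z_0^{1/(2m)}H\big(\|x+(D_0+1)\hat u\|\big),$$
and give the right backbone agents its mirror image. The sum of all the functions is even and strongly convex, so its minimizer is $0$.

At all relevant points, the gradient of a left backbone function is $z_0^{1/(2m)}\hat u$. The second condition in Eq. (3) holds because $z_i\ge z_0$. For $k\le z_0/(2T)$, we have $z_i(k)\le2z_0$. In our unit of length, each gradient step therefore moves the agent outward by an amount in $[\sigma/\alpha,2\sigma/\alpha]$. Together with a consensus move in $[0,2\sigma]$, this does not saturate, so the first condition in Eq. (3) also holds.

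Suppose that a block starts at the prescribed positions and ends by time $z_0/(2T)$. The total outward gradient displacement of backbone agent $i$ in this block is a continuous function of its own $b_i$, through the update of $z_i$. This function maps $[\sigma,2\sigma]$ into itself, so it has a fixed point. Choose $b_i$ to be such a point, and choose the mirror value on the right. Every backbone agent then returns to its prescribed position at the end of the block, and the other agents follow Lemma 6.

After the last such block, use the empty graph for $\alpha-1$ steps and then the fixed path. The heads remain at distance at least $\Delta-2\sigma\ge R/48$ from $0$ for all $k\le z_0/(2T)$.

(3) Use the functions of case (2), with $z_i\equiv z_0$ and $b_i=2\sigma$. Every gradient step of a backbone agent is now exactly $2\sigma/\alpha$, so the construction continues forever. In the original units, Eq. (10) gives
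$$\|v_i\|\le2\sigma\gamma'/\alpha\le2^{13}\gamma/(\alpha n^2).\qquad\blacksquare$$

Since $D_0/24>\gamma T$, Theorems 2 and 3 give the following result.

**Corollary 1** Let Assumption 5 hold, and fix $m\ge1$. Consider all graphs satisfying Assumptions 2–4, all objective functions as in Section 3, and all initial conditions with $D(0)\le D_0$ and $z_i(0)\ge T$. In every dimension, the worst-case agreement time of algorithm (2) is
$$\Theta\left(\frac{\alpha n^2D_0}{\gamma T}+\frac1T\Big(\frac{\alpha n^2}{\gamma}\Big)^{2m}\right),$$
with constants depending only on $m$, $\bar\mu T$ and $\rho$.

**Remark 3** Three points about the scope of these results should be noted. First, $D_0$ can be arbitrarily large in Theorem 3(3), so the margin in Theorem 1 can be improved by at most a constant factor. For $\alpha=1$, the graphs in the example are connected at every step. Second, Theorem 3 also bounds from below the time needed to approach the minimizer. The upper bounds concern agreement and the inactivity of the constraints, and do not give a rate for the subsequent optimization. Third, the example varies the edge weights as well as the edges, as the model of Ref. [6] permits.

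## 6. Conclusion

For switching balanced topologies with weights in a fixed range, the algorithm of Ref. [6] has an agreement time that is polynomial in the number of agents for each fixed $m\ge1$, independently of the dimension and of the shape of the input sets. Gradient terms below a constant multiple of $\gamma/(\alpha n^2)$ permit agreement within $O(\alpha n^2D_0/(\gamma T))$ steps. Under Assumption 5, the ratchet example shows that this margin, this time and the additional delay caused by the stepsize rule are all of optimal order. Better worst-case orders therefore require a different algorithm or stronger assumptions.
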